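# A Prophet Inequality for the Generalized Coupon Collector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collector needs $m$ copies of each of $n$ coupon types. In each run he is offered a set of at most $d$ types, drawn independently from a fixed but arbitrary law, and he may keep one coupon. We compare him with a prophet who sees all offers in advance. When the collector knows the law, the worst-case ratio of their expected collection times is $\log(1+\frac{\log d}{m})+O(1)$, uniformly in $m,n,d$. For $m=1$ it is $\log\log d+1-\frac{\log d}{\log n}+o(1)$ as $d\to\infty$. A rule that knows only $m,n,d$ attains the worst-case ratio within a constant factor, whereas keeping the least collected coupon, with random ties, can lose a factor of order $\frac{\log d}{m}$. When the runs carry i.i.d. nonnegative value vectors with an arbitrary known law, and one type is served per run, the worst-case ratio has order $\log\log n$.

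## 1. Introduction

With one uniformly random coupon per run and fixed $m$, collecting $m$ sets of $n$ coupons takes $n\log n+(m-1)n\log\log n+O(n)$ runs on average [11]. Xu and Tang [14] studied a collector who is offered $d$ distinct uniformly random coupons per run and may keep only one. They showed that keeping the least collected coupon is optimal. For fixed $m$ and $d$, this collector is asymptotically as fast as one who keeps everything. Knowledge of future offers is therefore of no use to him, to first order.

The model comes from opportunistic scheduling [13]. The types are users, an offer is the set of users whose channels are currently good, and the collection time is the delay until everyone has received $m$ packets. If the users differ or their channels are correlated, the offers are no longer uniform. The collector who keeps everything is then a poor benchmark, since he can be faster by a factor of $d$ with no randomness at all. The relevant question is how much delay is caused by having to decide before the future is known. This paper answers that question for arbitrary laws.

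Formally, let $A_1,A_2,\ldots$ be i.i.d. subsets of $[n]=\{1,\ldots,n\}$ of size at most $d$, with law $\mu$. Every type is offered with positive probability. A *rule* keeps at most one coupon from $A_s$, using $A_1,\ldots,A_s$ and private randomness. Let $D$ be the number of runs it needs to complete $m$ sets. Let $D^*$ be the least $s$ for which $m$ sets can be formed by taking at most one coupon from each of $A_1,\ldots,A_s$. This is the collection time of the prophet. Define

$$\rho^d_{m,n}=\sup_\mu\ \inf_{\text{rules}}\ \frac{E(D)}{E(D^*)},\qquad L=\log\Big(1+\frac{\log d}{m}\Big).$$

The rule in this definition may depend on $\mu$. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *For all $m\ge1$ and $1\le d\le n$,*
$$L-C\le\rho^d_{m,n}\le L+6 .$$

Thus foresight is worth only a bounded factor exactly when $m$ is at least of order $\log d$, however many types there are. For one set we can also identify the constant term.

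**Theorem 2.** *As $d\to\infty$, uniformly in $n\ge d$,*
$$\rho^d_{1,n}=\log\log d+1-\frac{\log d}{\log n}+O\Big(\frac{\log\log d}{\log d}\Big).$$

Up to a constant factor, the collector need not know the law.

**Theorem 3.** *There is a rule, depending only on $m,n,d$, such that $E(D)\le C(1+L)E(D^*)$ for every law of offers of size at most $d$.*

Finally, consider channels with arbitrary rates. In the *valued model*, the runs present i.i.d. vectors $r\in[0,\infty)^n$ with $P(r_i>0)>0$ for every $i$. The coordinates may be dependent. The collector picks at most one $i$ and adds $r_i$ to account $i$. He finishes when every account has reached its own positive target. The times $D$ and $D^*$ are defined as before.

**Theorem 4.** *In the valued model, for every law and all targets there is a rule, depending on them, with $E(D)\le C\log\log(4n)\,E(D^*)$.*

By Theorem 2 with $d=n$, this order cannot be improved.

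Section 2 reviews earlier work, and Section 3 gives a formula for $E(D^*)$. Sections 4 and 5 prove the two bounds of Theorem 1, and Section 6 sharpens them to Theorem 2. Section 7 gives the algorithm of Theorem 3. Section 8 proves Theorem 4 through a comparison inequality obtained from the exterior algebra. Section 9 shows by an example that the least-collected rule does not attain these bounds.

## 2. Existing Results

The closest results are listed by setting.

* **Uniform offers.** Besides [11, 13, 14], Doumas and Spektor [8] give full asymptotic expansions and Gumbel limits for $m=1$ and fixed $d$.

* **Arbitrary offers, large demands.** Online allocation is nearly optimal when each demand exceeds the value of a single item by a large multiple of $\log n$ [7, 9]. Without that assumption, a fixed randomized allocation and a union bound give $\rho^d_{m,n}=O(1+\frac{\log n}{m})$, and a ratio $O(\log n)$ in the valued model. We know of no earlier sublogarithmic bound for arbitrary laws and demands.

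* **Maximum load.** For the opposite objective of keeping all loads small, Bansal, Prabhu, Singla and Sundaram [2] obtain the optimal ratio $O(\log\log n)$ for i.i.d. edges of a known graph. They also show that the greedy rule can fail. Ayvazo and Cohen [1] show that the ratio becomes $\Theta(\sqrt{\log n})$ when the graph is unknown, and they survey concurrent work, including work on unrelated machines. By Theorem 3, coupon collecting has no such gap between known and unknown laws.

* **Random job sizes.** Crutchfield, Dzunic, Fineman, Karger and Scott [6] obtain $O(\log\log n)$ approximations for scheduling jobs with hidden exponential sizes. They repeatedly double the work given to the surviving jobs, and our rules use this idea. In their problem the machines are always available. Our prophet instead foresees the resources themselves.

Three tools also have earlier sources. Lemma 1 is a variant, with multiplicities and discarded offers, of the Dirichlet law for cell masses that Y. Xu [15] proves by exchangeability. Its consequence (2) is a probabilistic form of Postnikov's volume formula for sums of simplices [12]. We claim no novelty for this lemma and prove the version we need. The generic products in Lemma 4 follow the commutative theory of Conca [4] and Conca and Tsakiris [5]. The offer sizes in Section 6 follow Luby's ideal soliton distribution [10].

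## 3. The Collection Time of the Prophet

We let the offers arrive at the points of a Poisson process of rate one, which the collector can simulate. By Wald's identity, expected completion times equal expected numbers of runs. Multiplying all rates by a constant changes no ratio, so in examples we use unnormalized rates.

Let $f(S)$ be the rate of offers that meet $S$. For $x\in[0,\infty)^n$ write $x(S)=\sum_{i\in S}x_i$ and

$$\|x\|=\max_{S\ne\emptyset}\frac{x(S)}{f(S)} .$$

This function is monotone, convex and homogeneous. A *routing* is a fixed randomized map that sends each offer to one of its members or discards it. Under a routing, the types receive independent Poisson streams of coupons. By the max-flow min-cut theorem,

$$\text{some routing has rate vector }x\iff\|x\|\le1.\tag{1}$$

We say that some offers *supply* $k\in\mathbb Z_{\ge0}^n$ if one can take at most one coupon from each and obtain $k_i$ coupons of every type $i$. Gamma and exponential variables have scale one.

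**Lemma 1.** *Let $k\in\mathbb Z_{\ge1}^n$, and let $\Gamma$ have independent coordinates $\Gamma_i\sim\mathrm{Gamma}(k_i)$. Let $F$ be the event that the offers in $[0,t]$ supply $k$. There is a procedure, using only these offers and private randomness, that on $F$ outputs a routing whose rate vector $x$ satisfies*
$$P(F,\ tx\in\cdot\,)=P(\|\Gamma\|\le t,\ \Gamma\in\cdot\,).$$

**Proof.** Give offer $s$ the weights $W_{s0}=0$ and
$$W_{si}=U_{si}-(n+1)\mathbf 1\{i\notin A_s\},\qquad i\in[n],$$
where the $U_{si}$ are independent and uniform on $(0,1)$. The index $0$ stands for discarding.

First fix the number of offers to be $N\ge|k|=\sum_i k_i$. Let $\sigma:[N]\to\{0,\ldots,n\}$ maximize $\sum_sW_{s\sigma(s)}$ subject to $|\sigma^{-1}(i)|=k_i$ for $i\ge1$. The maximizer is almost surely unique. A vector $\pi$ with $\pi_0=0$ *supports* an assignment $\sigma$ if
$$W_{s\sigma(s)}+\pi_{\sigma(s)}\ge W_{sj}+\pi_j\qquad\text{for all }s,j.$$
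By linear programming duality, an assignment with the prescribed counts is optimal if and only if it has a supporting vector. The supporting vectors form a closed set that is bounded below and closed under coordinatewise minima. Let $\pi$ be the least one. Let $x_j$ be the probability that $j$ maximizes $W_j+\pi_j$ for a fresh offer with fresh weights.

*Step 1: the structure of $\pi$.* Given a supporting vector, draw an arrow $\sigma(s)\to j$, labelled $s$, whenever $j\ne\sigma(s)$ and the inequality above is tight. The vector is least if and only if every $i$ has a directed path to $0$. Indeed, such a path prevents any decrease of $\pi_i$, while the coordinates without such a path can all be lowered slightly together.

Join each offer $s$ to all maximizers of $W_{sj}+\pi_j$. A cycle in this bipartite graph would force a nontrivial alternating sum of weights to vanish. So the graph is almost surely a forest, and there are at most $n$ arrows. Hence exactly one arrow leaves each $i\ge1$, and there are no others.

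For an $n$-set $B$ of offers, let $\pi(B)$ be the least supporting vector for the problem with offers $B$ and all counts equal to one. Put $a_0=N-|k|$ and $a_i=k_i-1$. Call $B$ a *base* if, under $\pi(B)$, the other offers have unique maximizers and exactly $a_j$ of them choose $j$, for every $j$.

By the path criterion, the set of labels is a base and its vector is $\pi$. Conversely, if $B$ is a base, then $\pi(B)$ supports an assignment with counts $k$. It satisfies the path criterion, so it equals $\pi$, and $B$ is the set of labels. Thus there is exactly one base.

*Step 2: the law of $x$.* Let $X$ denote the vector $x$ in the case $N=n$, $k=(1,\ldots,1)$. Summing over possible bases gives, for bounded $g$,
$$E\,g(x)=\frac{N!}{n!\prod_{j=0}^na_j!}\,E\Big[g(X)\prod_{j=0}^nX_j^{a_j}\Big].$$
Taking $g=1$ shows that $X$ has all the moments of the uniform law on the simplex, and so has that law. Therefore $x$ has density $N!\prod_{j=0}^n x_j^{a_j}/a_j!$ on the simplex.

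Now let $N$ be Poisson with mean $t$ and sum over $N\ge|k|$. On this event $t(x_1,\ldots,x_n)$ has density $\prod_i y_i^{k_i-1}e^{-y_i}/(k_i-1)!$, restricted to $\sum_iy_i\le t$. This region contains $\{\|y\|\le t\}$.

*Step 3: the event $F$.* Suppose $\max_i\pi_i\le n$. Then $W_i+\pi_i<0$ for every type $i$ absent from an offer. So $F$ holds, choosing the maximizer is a routing, and $\|x\|\le1$.

Suppose instead that $\max_i\pi_i>n$. Then there is a nonempty $S\subseteq[n]$ with $\pi_i>\pi_j+1$ for all $i\in S$ and $j\notin S$, including $j=0$. Every offer that meets $S$ has all its maximizers in $S$. Hence $x(S)\ge f(S)$ and $\|x\|\ge1$. Some arrow leaves $S$, and its label is an offer assigned to $S$ that does not meet $S$. So fewer than $k(S)$ offers meet $S$, and $F$ fails.

Since $\|x\|=1$ has probability zero, the lemma follows. $\square$

From now on $\Gamma$ has independent $\mathrm{Gamma}(m)$ coordinates, and $\xi$ has independent exponential coordinates. Lemma 1 gives

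$$T:=E(D^*)=E\|\Gamma\|.\tag{2}$$

## 4. Lower Bound on $\rho^d_{m,n}$

The ratio $\rho^d_{m,n}$ is nondecreasing in $n$. To see this, add a type that is offered alone at rate $\lambda$. This cannot help the collector, and it increases $T$ by at most $m/\lambda$, which can be made arbitrarily small.

Our examples are symmetric. For each $s$, uniformly random $s$-subsets arrive at rate $n\Delta_s/s$. For $|S|=k$ we then have
$$f(S)=\phi(k)=k\sum_s\Delta_sh_s(k),\qquad h_s(k)=\frac n{sk}\bigg(1-\frac{\binom{n-k}s}{\binom ns}\bigg).$$
The probability in parentheses lies between $1-e^{-sk/n}$ and $\min(1,sk/n)$, and it is concave in $s$. So $h_s(k)$ is nonincreasing in $s$, with $h_1(k)=1$ and

$$1-\frac{sk}{2n}\le h_s(k)\le\min\Big(1,\frac n{sk}\Big).\tag{3}$$

While exactly $k$ types have no copy, the next first copy comes at rate at most $\phi(k)$. Every rule therefore satisfies

$$E(D)\ge\sum_{k=1}^n\frac1{\phi(k)}.\tag{4}$$

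**Proof of the lower bound in Theorem 1.** We may take $n=d$. Let
$$g(u)=u+4\sqrt{m(u+m)}+5m,$$
so that $1\le g'\le3$ on $[0,\infty)$. Put $\Delta_1=g(\log2)$, and $\Delta_s=g(\log(s+1))-g(\log s)\le3/s$ for $2\le s\le n$. Write $u_k=\log(n/k)$.

The sum $\sum_{s\le n/k}\Delta_s$ lies between $g(u_k)$ and $g(u_k)+3$. By (3), the factors $h_s(k)$ reduce it by at most $3/2$, and the terms with $s>n/k$ add at most $6$. Hence
$$g(u_k)-2\le\phi(k)/k\le g(u_k)+9 .$$

The function $z\mapsto z\,(g(\log(n/z))+9)$ is increasing on $[1,n]$. So (4) gives
$$E(D)\ge\int_0^{\log n}\frac{du}{g(u)+9}\ge\int_0^{\log n}\frac{du}{u+m}-\int_0^\infty\frac{4\sqrt{m(u+m)}+13m}{(u+m)^2}\,du=L-21 .$$

For the prophet we use the standard bound $P(\mathrm{Gamma}(a)>a+\sqrt{2ay}+y)\le e^{-y}$ [3, Section 2.4]. Put $y_k=u_k+2+\sqrt{u_k}$, which is at most $4(u_k+m)$. Then
$$m+\sqrt{2my_k}+y_k\le g(u_k)-2\le\phi(k)/k .$$
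There are at most $e^{k(1+u_k)}$ sets of size $k$. For $t\ge1$ a union bound gives
$$P(\|\Gamma\|>t)\le\sum_ke^{k(1+u_k)-tky_k}\le\sum_ke^{-tk(1+\sqrt{u_k})}.$$
Integrating over $t$ and splitting the sum at $k=\sqrt n$, we obtain $T\le1+\varepsilon_n$ with $\varepsilon_n=e^{-\sqrt{(\log n)/2}}+2e^{-\sqrt n}$. Since $\varepsilon_nL$ is bounded, $E(D)/T\ge L-C$. $\square$

## 5. Upper Bound on $\rho^d_{m,n}$

A type is *incomplete* if fewer than $m$ copies of it have been kept. A set is *$p$-random* if it contains each type independently with probability $p$. Our rule has two phases. The first makes the incomplete types a sparse random set, and the second finishes greedily.

In the first phase the collector maintains a *level* $u$, initially zero. While the incomplete set is $R\neq\emptyset$, he uses a routing with rate vector $\mathbf 1_R/\|\mathbf 1_R\|$, which exists by (1). Meanwhile he raises the level at speed $1/\|\mathbf 1_R\|$. The phase ends at level $v$, or earlier if $R$ becomes empty.

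**Lemma 2.** *At the end of the first phase the incomplete set is $p$-random with $p=P(\Gamma_1>v)$. The expected duration of the phase is at most*
$$T\int_0^v\frac{du}{\max(m,u+1)}.$$

**Proof.** When the process is indexed by level, every incomplete type gains coupons at rate one, independently of the others. So the incomplete set at level $u$ can be represented as $R_u=\{i:\Gamma_i>u\}$. The duration of the phase is $\int_0^v\|\mathbf 1_{R_u}\|\,du$.

We have $E(\Gamma_i\mid\Gamma_i>u)\ge m$. By lack of memory, this conditional mean is also at least $u+1$. Now (2) and Jensen's inequality give
$$T\ge E\big\|E(\Gamma\mid R_u)\big\|\ge\max(m,u+1)\,E\|\mathbf 1_{R_u}\|.$$
Integrating over $u$ proves the lemma. $\square$

A rule is *greedy* if it keeps an incomplete type whenever one is offered. Put $\lambda_i=f(\{i\})$ and $\Phi(t)=\sum_ie^{-\lambda_it}$. Since $\|\Gamma\|$ stochastically dominates $\max_i\xi_i/\lambda_i$,

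$$T\ge\int_0^\infty\big(1-e^{-\Phi(t)}\big)\,dt.\tag{5}$$

**Lemma 3.** *Let $0<\eta<1$ and $p\le\eta^m/(emd)$. Suppose that all incomplete types lie in a $p$-random set $R$ that is independent of the future offers. Then the remaining time $\tau$ of any greedy rule satisfies*
$$E(\tau)\le\frac1{1-\eta}\int_0^\infty\min\Big(1,\frac{\Phi(t)}d\Big)dt .$$
*For $\eta=1/2$ this is at most $3.2\,T$.*

**Proof.** Condition on the offers in the next $t$ time units. Let $N_i$ of them contain $i$, and put $l=\lfloor N_i/m\rfloor$.

Suppose that $i$ is still incomplete at time $t$. Then each of the first $lm$ offers containing $i$ was used for an incomplete type. At most $m-1$ were used for $i$, and at most $m$ for any other type. So $R$ contains $i$ and at least $l$ of the other types in these offers, of which there are at most $lmd$. This has probability at most
$$p\binom{lmd}{l}p^l\le p\,(emdp)^l\le p\,\eta^{N_i-m}\le\eta^{N_i}/d .$$

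Since $N_i$ is Poisson with mean $\lambda_it$, summing over $i$ gives $P(\tau>t)\le\Phi((1-\eta)t)/d$. This proves the first claim. The second follows from (5) and $\min(1,\Phi)\le(1-e^{-\Phi})/(1-e^{-1})$. $\square$

**Proof of the upper bound in Theorem 1.** Take $v=5m+2\log d$. Then
$$P(\Gamma_1>v)\le2^me^{-v/2}\le\frac{2^{-m}}{emd},$$
so Lemma 3 applies with $\eta=1/2$. The integral in Lemma 2 is at most $1+\log\frac{v+1}m\le1+\log6+L$. Finally, $1+\log6+3.2<6$. $\square$

## 6. An Asymptotic Analysis ($m=1$, $d\to\infty$)

This section proves Theorem 2. Write $\delta=\log\log d/\log d$, and let $H_k$ be the $k$th harmonic number.

**Proof of the upper bound.** Use the rule of Section 5 with $\eta=1/\log d$ and $v=\log(ed\log d)$. By Lemma 2, the first phase has expected length at most
$$T\log(1+v)=T(\log\log d+O(\delta)).$$

For the second phase, define $t_0$ by $\Phi(t_0)=\log d$. By (5), $t_0\le T/(1-1/d)$. For $t\ge t_0$, concavity gives $\Phi\le(1-e^{-\Phi})\log d/(1-1/d)$. So these times contribute at most $T\log d/(d-1)$ to the integral in Lemma 3.

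For $0\le\beta\le1$, Hölder's inequality gives $\Phi(\beta t_0)\le n^{1-\beta}\log d$. So the times before $t_0$ contribute at most
$$t_0\int_0^1\min\Big(1,\frac{n^{1-\beta}\log d}d\Big)d\beta\le t_0\Big(1-\frac{\log d-\log\log d}{\log n}+\frac1{\log n}\Big).$$
The second phase therefore has expected length at most $T\big(1-\frac{\log d}{\log n}+O(\delta)\big)$. $\square$

**Proof of the lower bound.** By monotonicity in $n$, we may assume that $n\le\exp(\log^2d)$.

First ignore the limit on offer sizes, and take $\Delta_1=1/n$ and $\Delta_s=1/(s-1)$ for $2\le s\le n$. We claim that the resulting function is
$$\phi_0(k)=k(1+H_n-H_k).$$
The increment $b_k=\phi_0(k+1)-\phi_0(k)$ is the rate of offers that contain a given type and avoid $k$ given others. Thus $b_k=\sum_s\Delta_s\binom{n-1-k}{s-1}\big/\binom{n-1}{s-1}$. We have $b_0=H_n$ and, for $k\le n-2$,
$$b_k-b_{k+1}=\frac1{n-1}\sum_{j=0}^{n-2}\frac{\binom{n-2-k}j}{\binom{n-2}j}=\frac1{n-1}\sum_{j=0}^{n-2}\frac{\binom{n-2-j}k}{\binom{n-2}k}=\frac1{k+1}.$$
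So $b_k=H_n-H_k$, and the claim follows by summation.

Now add every $\Delta_s$ with $s>d$ to $\Delta_d$, and remove the sizes above $d$. Since $\sum_s\Delta_s=H_n$, the monotonicity of $h_s$ and (3) give
$$\phi_0(k)\le\phi(k)\le\min\Big(kH_n,\ \phi_0(k)+\frac{nH_n}d\Big).$$

Let $M_k$ be the sum of the $k$ largest coordinates of $\xi$. The spacings of exponential order statistics are independent, so $M_k$ has the law of $\sum_{j=1}^n\min(1,k/j)\,\xi_j$. Its mean is exactly $\phi_0(k)$. Its variance is at most $2k$, and its fourth central moment is at most $9(2k)^2$. Hence
$$E\max_k\Big|\frac{M_k}{\phi_0(k)}-1\Big|^4\le\sum_k\frac{36}{k^2(1+H_n-H_k)^4}=O(\log^{-4}n).$$
By (2), $T\le1+O(1/\log n)$.

Put $k_1=\lceil nH_n^2/d\rceil$. For $k\ge k_1$ we have
$$\phi(k)\le(1+1/H_n)\,\phi_0(k)\le(1+1/H_n)\,k\,(1+\log(n/k)).$$
Apply (4) to the two ranges $k\le n/d$ and $k\ge k_1$. This gives
$$E(D)\ge\frac{\log(n/d)}{H_n}+\frac{\log(1+\log(n/k_1))}{1+1/H_n}.$$
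Since $\log(n/k_1)=\log d-O(\log\log d)$, the right side is $1-\frac{\log d}{\log n}+\log\log d-O(\delta)$. Dividing by $T$ loses at most a further $O(\delta)$. $\square$

## 7. An Algorithmic Approach (for an unknown law)

Lemma 1 learns a routing from a sample, and the resulting rates are governed by independent variables. This lets us imitate the first phase of Section 5 without knowing $\mu$. Put $k_j=2^{j+2}m$, and let $J$ be the least index with $k_J\ge10m+5\log d$. Then $J\le C(1+L)$.

> **Algorithm 1.** For $t=1,2,4,\ldots$ make the following attempt, stopping as soon as the collection is complete.
>
> 1. Set $R_0=[n]$.
> 2. For $j=0,\ldots,J$:
>    * Watch the offers for time $t$ and intersect them with $R_j$. If they do not supply $k_j$ coupons of every type in $R_j$, abandon the attempt.
>    * Otherwise apply Lemma 1 to these offers, and use its routing for time $t$. Let $R_{j+1}$ consist of the types in $R_j$ that receive fewer than $m$ coupons during this time.
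> 3. Collect greedily for time $t$.

Each routing is found by solving one assignment problem and its dual.

**Proof of Theorem 3.** Consider the following ideal process. For $i\in[n]$ and $j\ge0$, independently, let $Y_{ij}\sim\mathrm{Gamma}(k_j)$, and let $N_{ij}$ be Poisson with mean $Y_{ij}$. Put $R_0=[n]$ and $R_{j+1}=\{i\in R_j:N_{ij}<m\}$.

By Lemma 1, an attempt can be coupled to follow this process. It is abandoned at the first $j\le J$, if any, for which $\|(Y_{ij}\mathbf 1\{i\in R_j\})_i\|>t$. Abandonment therefore implies $\|Z\|>t$, where the variables
$$Z_i=\sum_{j\ge0}Y_{ij}\mathbf 1\{i\in R_j\}$$
are independent.

Since $k_j\ge4m$,
$$P(N_{ij}<m)\le2^mE\,2^{-N_{ij}}=2^m(2/3)^{k_j}\le e^{-k_j/5}.$$
Given $z\ge32m$, choose $l$ with $z/16<k_l\le z/8$. If $Z_i>z$, then either $i\in R_{l+1}$ or $\sum_{j\le l}Y_{ij}>z$. Hence
$$P(Z_i>z)\le e^{-z/80}+2^{z/4}e^{-z/2}\le2e^{-z/80}.$$
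So $Z_i$ is stochastically dominated by $80(m+\xi_i)$. By (2) and Jensen's inequality,
$$E\|Z\|\le80\big(\|E\Gamma\|+E\|\xi\|\big)\le160\,T .$$

The ideal set $R_{J+1}$ is $p$-random with $p\le e^{-2m}/d\le2^{-m}/(emd)$. If the attempt reaches step 3, this set contains every incomplete type. Lemma 3 and Markov's inequality now show that the attempt fails with probability at most $164\,T/t$, whatever happened in earlier attempts.

An attempt lasts at most $(2J+3)t$. Once $t>1000\,T$, each attempt fails with probability less than $1/4$, while the lengths only double. Since $T\ge1$, the expected total time is at most $C(J+1)T$. $\square$

## 8. Coupons with Arbitrary Values

In the valued model the prophet may meet a target with a few large values or with many small ones. He makes this choice after seeing the sample, so a formula for one fixed demand vector is not enough. The next lemma shows that Lemma 1 survives as an inequality when the demand vector can be chosen.

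### 8.1 A comparison inequality

Here the set of types may be countable. Let $\Gamma_i(c)$ be the $c$th point of a Poisson process of rate one, independently for each type $i$, with $\Gamma_i(0)=0$.

**Lemma 4.** *For every family $\mathcal K$ of finitely supported nonnegative integer vectors,*
$$P\big(\text{the offers in }[0,t]\text{ supply some }k\in\mathcal K\big)\le P\big(\|(\Gamma_i(k_i))_i\|\le t\text{ for some }k\in\mathcal K\big).$$

**Proof.** By monotone convergence we may assume that $\mathcal K$ and the set of types are finite. Replace each type $i$ by finitely many clones $(i,1),(i,2),\ldots$ that are always offered together. Replace $k$ by the set $\{(i,c):c\le k_i\}$. It then suffices to prove, for a family $\mathcal I$ of subsets of $[n]$, that

$$P(\mathbf 1_I\text{ is supplied for some }I\in\mathcal I)\le P(\|\xi\mathbf 1_I\|\le t\text{ for some }I\in\mathcal I).\tag{6}$$

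*Step 1: discretization.* For small $q>0$, list each set $A$ exactly $\lfloor t\mu(A)/q\rfloor$ times, and call the list $B_1,\ldots,B_N$. Let each entry be present independently with probability $q$. Let $\nu(S)\le tf(S)/q$ be the number of entries that meet $S$. Call $c\in\mathbb Z_{\ge1}^I$ *admissible* if $c(S)\le\nu(S)$ for all $S\subseteq I$. Let $G_i$ be independent geometric variables on $\{1,2,\ldots\}$ with parameter $q$. We will show that

$$P(\text{the present entries supply no }\mathbf 1_I)\ \ge\ P\big((G_i)_{i\in I}\text{ is admissible for no }I\big),\tag{7}$$

where $I$ ranges over $\mathcal I$. As $q\to0$, the present entries converge in law to the Poisson sample, and $qG$ converges in law to $\xi$. The event on the right of (6) is closed, so (7) implies (6).

*Step 2: an ideal and its generators.* Let $V$ be a real vector space with basis $e_1,\ldots,e_N$, and let $V_i$ be spanned by the $e_s$ with $i\in B_s$. In the exterior algebra $\bigwedge V$, let $\mathfrak a$ be the ideal generated by all products $\bigwedge_{i\in I}w_i$ with $I\in\mathcal I$ and $w_i\in V_i$. A product with a repeated basis vector vanishes. So $\mathfrak a$ is spanned by those monomials whose entries supply some $\mathbf 1_I$.

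Choose $v_{i1},\ldots,v_{iN}\in V_i$ for every $i$, with all their free coordinates algebraically independent. These vectors span $V_i$. Hence $\mathfrak a$ is generated by the products
$$v_{I,c}=\bigwedge_{i\in I}v_{ic_i},\qquad I\in\mathcal I,\quad c\in[N]^I.$$
We claim that the products with $c$ admissible already generate it.

If $c$ is not admissible, the family $\{v_{ia}:i\in I,\ a\le c_i\}$ is linearly dependent, because $\dim\sum_{i\in S}V_i=\nu(S)$. Take a minimal dependent subfamily, and let $S'$ be the set of types it involves. By algebraic independence, whether a subfamily is dependent is determined by how many vectors of each type it contains. So we may assume that ours contains $v_{ic_i}$ for every $i\in S'$.

All coefficients in its linear relation are nonzero. Grouping the terms by type, the relation reads $\sum_{i\in S'}w_i=0$. Here $w_i$ is a nonzero multiple of $v_{ic_i}$ plus a combination of the $v_{ia}$ with $a<c_i$. It follows that $\bigwedge_{i\in S'}w_i=0$. Multiply by the $v_{ic_i}$ with $i\in I\setminus S'$ and expand. This expresses $v_{I,c}$ through products $v_{I,c'}$ with $c'\le c$ and $c'\ne c$. The claim follows by induction on $\sum_i c_i$.

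*Step 3: comparison of Hilbert series.* Enlarge $V$ to $\widetilde V$ by $nN$ new basis vectors $y_{ia}$. Let $\widetilde{\mathfrak a}\subseteq\bigwedge\widetilde V$ be generated by the monomials $\bigwedge_{i\in I}y_{ic_i}$ with $I\in\mathcal I$ and $c$ admissible. By Step 2, $Q=\bigwedge V/\mathfrak a$ is obtained from $\widetilde Q=\bigwedge\widetilde V/\widetilde{\mathfrak a}$ by factoring out the $nN$ linear forms $y_{ia}-v_{ia}$.

For a graded quotient $M$ of an exterior algebra, write $\mathcal H_M(z)=\sum_j(\dim M_j)z^j$. If $\ell$ is a linear form, then $\ell^2=0$, so multiplication by $\ell$ maps $M/\ell M$ onto $\ell M$. Therefore $\mathcal H_M(z)\le(1+z)\mathcal H_{M/\ell M}(z)$ for $z\ge0$. Applying this $nN$ times gives
$$\frac{\mathcal H_Q(z)}{(1+z)^{\dim V}}\ge\frac{\mathcal H_{\widetilde Q}(z)}{(1+z)^{\dim\widetilde V}} .$$

Both ideals are spanned by monomials. Set $z=q/(1-q)$, and select each basis vector independently with probability $q$. Each side is then the probability that the product of the selected vectors lies outside the corresponding ideal. The left side is the left side of (7).

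For the right side, let $G_i$ be the least $a$ for which $y_{ia}$ is selected, with $G_i>N$ if there is none. Admissibility is preserved when coordinates decrease. So the product lies in $\widetilde{\mathfrak a}$ exactly when some $(G_i)_{i\in I}$ is admissible. This proves (7). $\square$

### 8.2 The rule

Rescale every target to one, and replace $r_i$ by $\min(r_i,1)$. Let $\mu$ be the law of $r$, and put $t=4E(D^*)$. By Markov's inequality, the prophet finishes by time $t$ with probability at least $3/4$.

A routing now sends each vector $r$ to one account or discards it. For $\theta\ge32$, call $R\subseteq[n]$ *$\theta$-servable* if some routing has the following property: for every $i\in R$, the sum of $\min(1,\theta r_i)$ over the runs sent to $i$ during time $t$ has mean at least $\theta/8$. Subsets of servable sets are servable.

**Lemma 5.** *For $\theta\ge32$, an $e^{-3\theta}$-random set is $\theta$-servable with probability at least $1-e^{-\theta}$.*

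**Proof.** Turn each vector $r$ into an offer. It contains the type $(i,0)$ if $\theta r_i>1$. For $l\ge1$, it contains $(i,l)$ if $2^{-l}<\theta r_i\le2^{1-l}$. Let $\mathcal K$ consist of the finitely supported vectors $k$, vanishing on types of probability zero, such that for every $i$,
$$k_{i0}\ge1\qquad\text{or}\qquad\sum_{l\ge1}2^{1-l}k_{il}\ge\theta .$$
If the prophet finishes by time $t$, the offers supply a member of $\mathcal K$. Apply Lemma 4 and (1). With probability at least $3/4$ over the processes $\Gamma_{il}$, there are $k\in\mathcal K$ and a routing that delivers on average $x_{il}=\Gamma_{il}(k_{il})$ coupons of each type $(i,l)$ during time $t$.

Call account $i$ *marked* if $\Gamma_{i0}(1)\ge\theta$ and
$$\Gamma_{il}(c)\ge c/2-l-1\qquad\text{for all }l\ge1,\ c\ge0 .$$
The sequence $2^ce^{-\Gamma_{il}(c)}$ is a nonnegative martingale with mean one. By the maximal inequality, the displayed condition fails for a given $l$ with probability at most $e^{-l-1}$. So the accounts are marked independently, each with probability at least $e^{-\theta}/2\ge e^{-2\theta}$.

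For a marked account, either $x_{i0}\ge\theta$ or
$$\sum_{l\ge1}2^{-l}x_{il}\ge\frac\theta4-\sum_{l\ge1}2^{-l}(l+1)=\frac\theta4-3\ge\frac\theta8 .$$
Thus the set of marked accounts is $\theta$-servable with probability at least $3/4$.

The union of $\lfloor e^\theta\rfloor$ independent $e^{-3\theta}$-random sets can be coupled to lie inside the marked set. If each of them fails to be servable with probability $\beta$, then $(1-\beta)^{\lfloor e^\theta\rfloor}\ge3/4$. This gives $\beta\le e^{-\theta}$. $\square$

**Proof of Theorem 4.** If $Y$ is the sum of the points of a Poisson process on $[0,1]$, the inequality $1-e^{-y}\ge y/2$ on that interval gives

$$P(Y<a)\le e^{a}E(e^{-Y})\le e^{a-E(Y)/2}.\tag{8}$$

We describe one attempt. It maintains a list that contains every incomplete account.

*Opening stage.* Let the prophet allocate the runs in $[0,t]$, and let $\mu_i$ be the mean measure of the vectors he gives to $i$. Then $\sum_i\mu_i\le t\mu$ and $\int r_i\,d\mu_i\ge3/4$. For time $260t$, send $r$ to $i$ with probability $\frac{d\mu_i}{d(t\mu)}(r)$. By (8), each account receives less than one with probability at most $e^{-96}$, independently of the others.

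List the accounts that receive less than one. Add further accounts by independent coin tosses, so that the list is exactly $e^{-96}$-random. This is possible because the law is known.

*Stage $\theta$.* These stages are run for $\theta=32,64,128,\ldots$, as long as $e^{-3\theta}>1/(4n)$. If the list is not $\theta$-servable, abandon the attempt. Otherwise use a routing that serves it for time $64t$.

For a listed account, the sum of $\min(1,\theta r_i)$ over this stage has mean at least $8\theta$. If that sum reaches $\theta$, the account has received at least one. By (8), this fails with probability at most $e^{-3\theta}$, independently for different accounts. Retain the accounts for which it fails, and use coin tosses to make every retention probability exactly $e^{-3\theta}$.

For the analysis, continue thinning the list by coin tosses after an abandonment. The list at the start of stage $\theta$ is then exactly $e^{-3\theta}$-random. By Lemma 5, the probability of abandonment is at most $\sum_\theta e^{-\theta}<1/4$. The final list is nonempty with probability at most $1/4$. So the attempt succeeds with probability at least $1/2$.

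An attempt lasts at most $(260+64\log_2\log(4n))\,t$. Repeating independent attempts proves the theorem. $\square$

## 9. An Example

The least-collected rule is optimal for uniform offers [14]. For general offers its ratio can be exponentially larger than $\rho^d_{m,n}$.

**Proposition 1.** *Let $n=d=2^K$ with $K\ge5$, and let each set $\{k,\ldots,n\}$ be offered at rate one. The rule that keeps a least collected coupon, breaking ties uniformly at random, has*
$$\frac{E(D)}{E(D^*)}\ge\frac{K-4}{144\,m}.$$

**Proof.** Here $f(S)=\max S$, so $\|\Gamma\|=\max_k(\Gamma_1+\cdots+\Gamma_k)/k$. These averages form a reverse martingale. Doob's inequality gives $T\le2\sqrt{m(m+1)}\le3m$.

Let $B_j=\{2^{j-1}+1,\ldots,2^j\}$ and $t_j=(K+1-j)/24$. Say that block $j$ *fails* if more than half of its types have a copy at some time up to $t_j$.

Offers that meet $B_j$ arrive at rate $2^j$ and contain all higher blocks. Suppose that no higher block has yet failed. During $[t_{j+l+1},t_{j+l}]$, with $1\le l\le K-j$, at least $2^{j+l-2}$ types in $B_{j+l}$ have no copy. So such an offer gives a first copy in $B_j$ with probability at most $2^{1-l}$. During $[t_{j+1},t_j]$ we bound this probability by one.

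Count the first copies in $B_j$ until time $t_j$ or until a higher block fails. This count is dominated by a Poisson variable with mean $3\cdot2^j/24=|B_j|/4$. By Chebyshev's inequality, $j$ is the highest failing block with probability at most $4/|B_j|=2^{3-j}$. Summing over $j\ge5$ shows that block $5$ fails with probability at most $1/2$. Hence $E(D)\ge t_5/2=(K-4)/48$. $\square$

## 10. Conclusion and Future Work

For arbitrary i.i.d. offers of size at most $d$, we have determined the worst-case value of foresight up to an additive constant, and up to $o(1)$ for one set as $d\to\infty$. It is at most doubly logarithmic in $d$, and its order does not change when the law is unknown. With arbitrary values and a known law, its order is $\log\log n$.

Several questions remain. In the valued model, we do not know the leading constant, whether the law can be unknown, or whether $n$ can be replaced by the largest number of positive values in a run. In the coupon model, the constant term for fixed $m\ge2$ is open. It would also be useful to have an efficient rule that comes within a constant factor of the best online rule for each individual law.
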